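# THE IMPLICIT COMPLEMENTARITY PROBLEM OF IMPULSE CONTROL: SHARP RATES FOR THE LAGGED-OBSTACLE ITERATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The basic method for the implicit complementarity problem of impulse control freezes the obstacle at the previous iterate. Its classical error bound after $n$ steps is $K(1-k/K)^n$, where $k$ is the fixed cost of an impulse. We determine the true worst-case rate of the iteration started from the uncontrolled solution. Consider a uniformly elliptic operator on $R^d$ with coefficients bounded in $C^2$, a bounded reward with Lipschitz gradient, a subadditive variable cost, and $0\le k\le1$. The error is then at most $Kn^{-1}\exp(-k^{1/2}n/K)$. If the variable cost is at least proportional to the size of the impulse, it is at most $Kn^{-2}\exp(-k^{1/3}n/K)$. For small $k$, both bounds are attained up to the constants. We also treat Hölder rewards, and we prove bounds of the same form for splittings of diagonally dominant M-matrices under explicit invariance and smoothing conditions.

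**Key Words.** Implicit complementarity, impulse control, iterated optimal stopping, matrix splitting, rate of convergence.

## 1. Introduction.

For a square matrix $A$, a vector $b$ and a mapping $m$, the implicit complementarity problem (ICP) asks for a vector $x$ with

$$Ax+b\ge0,\qquad x\ge m(x),\qquad (Ax+b)^T(x-m(x))=0. \tag{1}$$

Pang [14] attached to a splitting $A=B-C$ the scheme

$$u^{n+1}=F(u^n), \tag{2}$$

where $F(u)$ solves the linear complementarity problem obtained from (1) by writing $Bx-Cu$ for $Ax$ and $m(u)$ for $m(x)$. He proved convergence when $|m(u)-m(v)|\le E|u-v|$ and a certain matrix dominating $E$ has spectral radius less than one.

The model ICP is that of impulse control, in which the obstacle is

$$m_k(x)_i=\max_j\,(x_j-c_{ij})-k. \tag{3}$$

Here $c_{ij}$ is the variable cost of moving from state $i$ to state $j$, and $k\ge0$ is a fixed cost. Adding a constant to $x$ adds the same constant to $m_k(x)$. Hence $E$ has spectral radius at least one, and Pang's theorem never applies.

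With $B=A$, the scheme (2) for this obstacle is the iteration of Bensoussan and Lions [4]. Hanouzet and Joly [8] bounded its error by $K(1-k/K)^n$. The iteration is a standard tool in the error analysis of quasi-variational inequalities [5, 15], and the general bounds for it that I know all have this dependence on $k$. They allow a number of steps of order $1/k$ per digit, and they give nothing at $k=0$, where impulse control becomes singular control.

This paper has two aims. The first is to show that the rate of (2) is governed by the sensitivity of the solution to the fixed cost. The second is to bound that sensitivity sharply. For smooth data, the worst-case number of steps per digit turns out to be of order $k^{-1/2}$ in general and $k^{-1/3}$ in the presence of proportional costs. Uniformly in $k$, the errors are $O(n^{-1})$ and $O(n^{-2})$ respectively. No convexity of the data and no regularity of the free boundary are assumed.

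Small fixed costs are known to have large effects in one-dimensional models [7, 12] and in portfolio selection [1]. The closest general estimate is that of Barles and Jakobsen [3], who built on Krylov [10] to prove a sensitivity of order $k^{1/3}$ for switching systems with Lipschitz data. We use their idea of smoothing an almost feasible function. Two further devices give the exponents $1/2$ and $2/3$ for variable coefficients: a smoothing kernel carried by the linearized flow, and an unbiased rounding of impulses. The rounding is related to the lazy randomization of Kalai and Vempala [9], but it has to respect an arbitrary subadditive cost.

Section 2 relates the rate to the sensitivity. Section 3 treats matrices. Section 4 treats diffusions on the whole space and contains the principal theorem and the matching lower bounds.

## 2. The Iterative Scheme and the Fixed Cost.

Scalars are identified with constant vectors, $\|\cdot\|$ is the maximum norm, and $K$ denotes constants that may change from line to line. We write $f=-b$.

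Let $A$ be a Z-matrix whose row sums all equal $\lambda>0$. Any Z-matrix with positive row sums takes this form after a row scaling, which leaves (1) unchanged. Let $c_{ij}\in[0,\infty]$ satisfy $c_{ii}=0$ and $c_{il}\le c_{ij}+c_{jl}$. We consider splittings in which $B$ is a Z-matrix and $C\ge0$, and put

$$q=\max_i\,(C1)_i/(B1)_i<1.$$

These include the point and block Jacobi and Gauss–Seidel splittings. They also include $B=A$, for which $q=0$.

Write $F_k$ for the mapping in (2) with the obstacle (3). Since $B$ is a Minkowski matrix, $F_k(u)$ is the least vector $x$ with $Bx\ge Cu+f$ and $x\ge m_k(u)$; see [6, Section 3.11].

The set $\{x: Ax\ge f,\ x\ge m_k(x)\}$ is closed, contains large constants, is bounded below by $A^{-1}f$, and is stable under componentwise minima. Let $v_k$ be its least element. For $B=A$, the vector $F_k(v_k)$ lies below $v_k$ and hence belongs to the same set. So it equals $v_k$, and $v_k$ is the least solution of the ICP.

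The rest of this section uses only the following properties.

**(P1)** $F_k(v_k)=v_k$, and $v_k$ is nonincreasing and convex in $k$.

**(P2)** If $u\ge w-t$ with $t\ge0$, then $F_k(u)\ge F_l(w)-\max(qt,\ t+k-l)$ for all $k,l\ge0$.

**(P3)** $F_k$ is convex.

The convexity statements hold because the constraints defining the least elements are jointly convex. For (P2), let $s$ be the maximum on the right. Then $x=F_k(u)+s$ satisfies $Bx\ge Cw+f$ and $x\ge m_l(w)$, so $x\ge F_l(w)$.

By (P2), $F_k$ is isotone and nonexpansive. We always start from some $u^0\le v_k$, for instance $A^{-1}f$. Then $u^n\le v_k$ for all $n$, and $e_n=\|v_k-u^n\|$ is nonincreasing. Define

$$\omega(\delta)=\|v_0-v_\delta\|.$$

**Proposition 2.1.** *Let $\nu>0$ and $\gamma=\nu/(1+\nu)$. Suppose that $\omega(\delta)\le H\delta^\gamma$ for all $\delta>0$. Then for all $k\ge0$ and $n\ge1$,*

$$e_n\le\max\Big\{KH^{1+\nu}n^{-\nu}\exp\Big(-\frac{k^{1-\gamma}n}{KH}\Big),\ \ 2e_0\,2^{-(1-q)n/6}\Big\}, \tag{4}$$

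*where $K$ depends only on $\nu$.*

*Proof.* By convexity in the fixed cost,

$$v_k-v_{k+\delta}\le\frac{\delta}{k+\delta}(v_0-v_{k+\delta})\le H\delta(k+\delta)^{\gamma-1}.$$

Put $\mu=k^{1-\gamma}$. Given $e>0$, the right side is at most $e/4$ for

$$\delta=\max\{(e/4H)^{1/\gamma},\ \mu e/4H\}.$$

Suppose that $e_n\le e$. Then $u^n\ge v_{k+\delta}-e$. By (P1) and (P2),

$$u^{n+j}\ge v_{k+\delta}-t_j,\qquad t_0=e,\qquad t_{j+1}=\max(qt_j,\ t_j-\delta).$$

Before $t_j$ falls to $e/4$, there are at most $e/\delta$ subtractions and at most $3/(1-q)$ multiplications. The error therefore drops from $e$ to $e/2$ within

$$4H\min\{(4H/e)^{1/\nu},\ 1/\mu\}+3/(1-q)$$

steps.

Let $\epsilon<e_0$ and $y=(4H/\epsilon)^{1/\nu}$. Sum the last expression over $e=2^j\epsilon$ with $1\le j\le\lceil\log_2(e_0/\epsilon)\rceil$. The error is at most $\epsilon$ after

$$K_1H\mu^{-1}\log(1+\mu y)+3\lceil\log_2(e_0/\epsilon)\rceil/(1-q)$$

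steps. Here $K_1$ depends only on $\nu$, and the first term means $K_1Hy$ if $\mu=0$.

Since $e^s-1\ge se^{s/2}$ for $s\ge0$, the first term is at most $n/2$ when

$$y\le\frac{n}{2K_1H}\exp\Big(\frac{\mu n}{4K_1H}\Big).$$

The second is at most $n/2$ when $\epsilon\ge2e_02^{-(1-q)n/6}$. These two conditions give (4). Q.E.D.

The steps charged to the lagged obstacle and those charged to the splitting thus add, rather than multiply. There is also a converse.

**Proposition 2.2.** *In the setting of Proposition 2.1, let $q=0$ and let $u^0\le v_\delta$ for every $\delta$. Suppose that for some $a>0$ and all small $\delta$, every component of $v_0-v_\delta$ is at least $a\delta^\gamma$. Then for all small $k\ge0$ and all $n\ge1$,*

$$e_n\ge K^{-1}n^{-\nu}\exp(-Kk^{1-\gamma}n),$$

*with $K$ independent of $k$ and $n$.*

*Proof.* Choose $\delta_0$ so that the hypothesis holds on $(0,\delta_0]$ and $a\delta_0^{\gamma-1}\ge4$. Let $(2H/a)^{1/\gamma}k\le\delta\le\delta_0$. Then

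$$\tfrac a2\delta^\gamma\le v_k-v_\delta\le T:=H\delta^\gamma.$$

Put $N=\lfloor a\delta^{\gamma-1}/4\rfloor$ and $\theta=a/(4H)$. By (P2),

$$F_k^N(v_k-T)\le F_k^N(v_\delta)\le v_\delta+N\delta\le v_k-\theta T.$$

The mapping $F_k^N$ is convex and fixes $v_k$. Hence $F_k^N(v_k-t)\le v_k-\theta t$ for $0\le t\le T$. As $u^0\le v_k-\frac a2\delta^\gamma$, we obtain

$$e_n\ge\tfrac a2\delta^\gamma\theta^{\lceil n/N\rceil}.$$

Now take $\delta=\max\{(2H/a)^{1/\gamma}k,\ \delta_0n^{-(1+\nu)}\}$. Then $\delta^\gamma\ge K^{-1}n^{-\nu}$ and $n/N\le K(1+k^{1-\gamma}n)$. Q.E.D.

## 3. A Convergence Theory for Matrices.

Put $L=A-\lambda I$. The matrices $P_t=e^{-tL}$ are stochastic and commute with $A$. Let

$$Q=\{x:\ x_j-x_i\le c_{ij}\text{ for all }i,j\}=\{x:\ x\ge m_0(x)\}.$$

This closed convex set contains $0$ and is invariant under the addition of constants. We use two conditions, with $\kappa\ge0$ and $S>0$:

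$$P_tQ\subset e^{\kappa t}Q\quad\text{for }t\ge0; \tag{5a}$$

$$P_tr\in St^{-1/2}Q\quad\text{for }0<t\le1/\lambda\text{ and every vector }0\le r\le1. \tag{5b}$$

When $c$ is a metric, (5a) is a lower bound on curvature in the sense of Ollivier [13]. We assume that $f$ is not constant, and set

$$\Phi=\max_if_i-\min_if_i,\qquad \Lambda=\max_i\,(Lf)_i^+,\qquad G=\Lambda+(\kappa+\lambda)\Phi.$$

**Theorem 3.1.** *Let the splitting and $u^0$ be as in Section 2.*

*(a) Under (5a), the bound (4) holds with $\nu=1$ and $H=3G^{1/2}/\lambda$.*

*(b) Under (5a) and (5b), it holds with $\nu=2$ and $H=2G^{1/3}(S\Phi)^{2/3}/\lambda$.*

Neither the order nor the norm of $A$ appears in these bounds. Some quantity like $\Lambda$ must appear, however. Take two states, off-diagonal entries $-\rho$ with $\rho\ge1$, and $\lambda=1$, $c=0$, $f=(1,0)$, $k=1/(4\rho)$. With $B=A$, the convergence factor is $\rho/(1+\rho)=1/(1+4k)$, which is of the order given by Hanouzet and Joly.

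*Proof of Theorem 3.1.* After adding a constant to $f$, we have $0\le f\le\Phi$ and $0\le v_\delta\le\Phi/\lambda$. In particular $\omega\le\Phi/\lambda$.

Let $v=v_\delta$ and $w=m_0(v)$. The triangle inequality gives $w\in Q$, and $r=w-v$ satisfies $0\le r\le\delta$. From $Lf\le\Lambda$ and $Lv\ge f-\lambda v\ge-\Phi$ we get

$$P_sf\ge f-t\Lambda,\qquad P_sv\le v+t\Phi\qquad(0\le s\le t). \tag{6}$$

Since $v_0$ is a least element,

$$y\in Q\ \text{ and }\ Ay\ge f-\eta\quad\text{imply}\quad v_0\le y+\eta/\lambda. \tag{7}$$

(a) Let $\bar P=t^{-1}\int_0^tP_s\,ds$, so that $L\bar P=(I-P_t)/t$. Then

$$A\bar Pw=\bar PAv+\lambda\bar Pr+(r-P_tr)/t\ge f-t\Lambda-\delta/t.$$

The vector $y=e^{-\kappa t}\bar Pw$ lies in $Q$. It satisfies $y\le v+t\Phi+\delta$ and $Ay\ge f-\kappa t\Phi-t\Lambda-\delta/t$. By (7),

$$\omega(\delta)\le\delta+(tG+\delta/t)/\lambda.$$

Take $t=(\delta/G)^{1/2}$. Since $\omega\le\Phi/\lambda$ and $\min(\delta,\Phi/\lambda)\le(\delta G)^{1/2}/\lambda$, we obtain $\omega(\delta)\le H\delta^{1/2}$.

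(b) Let $t\le1/\lambda$. Writing $v=w+\delta(1-r/\delta)-\delta$, we see that $P_tv\in\theta^{-1}Q$, where

$$\theta=(e^{\kappa t}+\delta St^{-1/2})^{-1}\ge1-\kappa t-\delta St^{-1/2}.$$

Apply (6) and (7) to $y=\theta P_tv$. This gives

$$\omega(\delta)\le(tG+\delta S\Phi t^{-1/2})/\lambda.$$

The same inequality is trivial for $t>1/\lambda$, because then $tG\ge\Phi$. The choice $t=(\delta S\Phi/G)^{2/3}$ yields $\omega(\delta)\le H\delta^{2/3}$.

In both cases Proposition 2.1 completes the proof. Q.E.D.

We specialize the theorem to the finite difference inventory problem on a box with reflecting faces. Take a grid of mesh $h$ that includes the faces. Let $-L$ generate the walk that moves by $\pm h$ along axis $l$ at constant rates $\rho_l^\pm$, with moves out of the box suppressed. Suppose that for some $a>0$,

$$a\le h^2(\rho_l^++\rho_l^-)\le1/a,\qquad h|\rho_l^+-\rho_l^-|\le1/a.$$

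Let an impulse cost $p_l^\pm\in[0,\infty]$ per unit of length in the two directions of axis $l$, these costs being added over the axes.

**Corollary 3.2.** *In this problem, let $f$ be the restriction of a $C^2$ function whose outward normal derivative is nonpositive on every face. Let $B=A$, $u^0=A^{-1}f$ and $0\le k\le1$. Then*

$$e_n\le Kn^{-1}\exp(-k^{1/2}n/K).$$

*If all $p_l^\pm\ge p>0$, then*

$$e_n\le Kn^{-2}\exp(-k^{1/3}n/K).$$

*The constants are independent of $h$, $k$ and $n$.*

*Proof.* Taylor's formula bounds $\Lambda$ independently of $h$. A vector lies in $Q$ exactly when its forward differences $d$ along each axis $l$ lie in $[-p_l^-h,\,p_l^+h]$. The part of $L$ belonging to that axis acts on these differences by

$$d_i\mapsto(\rho_l^++\rho_l^-)d_i-\rho_l^+d_{i+1}-\rho_l^-d_{i-1},$$

with $d=0$ outside the box. The other parts commute with differencing. So the differences evolve by a substochastic semigroup, and (5a) holds with $\kappa=0$.

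For (5b), start two walks at neighbors along axis $l$. Let their other coordinates move together, and let their $l$-th coordinates move independently until they meet. The gap is dominated by a symmetric walk with rate $\rho_l^++\rho_l^-$ in each direction. By the reflection principle, the walks fail to meet by time $t$ with probability at most $Kh(at)^{-1/2}$. Thus (5b) holds with $S=K/(p\sqrt a)$.

Finally, for $q=0$ and $k\le1$, the second term of (4) is absorbed by enlarging $K$ in the first. Q.E.D.

## 4. A Convergence Theory for Diffusions.

With variable coefficients, the semigroup need not respect the cost as in (5a). We now dispense with that condition. On $R^d$, let

$$A=\lambda-\mathcal L,\qquad \mathcal L=\tfrac12\operatorname{tr}(\sigma\sigma^TD^2)+\beta\cdot\nabla,\qquad\lambda>0.$$

The coefficients $\beta$ and $\sigma$ are bounded, with bounded continuous derivatives up to order two. We call $\mathcal L$ *elliptic* if $\sigma\sigma^T$ is uniformly positive definite.

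The reward $f$ is bounded and of class $C^\alpha$, with $0<\alpha\le2$. This means that $f$ is uniformly $\alpha$-Hölder if $\alpha\le1$, and that $\nabla f$ is uniformly $(\alpha-1)$-Hölder if $\alpha>1$.

The variable cost is any Borel function $c:R^d\to[0,\infty]$ with $c(0)=0$ and $c(\xi+\xi')\le c(\xi)+c(\xi')$. Infinite values express constraints such as $\xi\ge0$. The obstacle and the mapping in (2), with $B=A$, are

$$m_k(u)(x)=\sup_\xi\,[u(x+\xi)-c(\xi)]-k,$$

$$F_k(u)(x)=\sup_\tau E\Big[\int_0^\tau e^{-\lambda t}f(X_t)\,dt+e^{-\lambda\tau}m_k(u)(X_\tau)\Big].$$

Here $X$ is the diffusion generated by $\mathcal L$ from $x$, and $\tau\le\infty$ is a stopping time.

We start at $u^0=A^{-1}f$, which corresponds to $\tau=\infty$. The iterates increase to a bounded function $v_k$. By monotone convergence, it is the least fixed point of $F_k$.

**Theorem 4.1.** *There is a number $\lambda_0\ge0$, depending only on $\beta$ and $\sigma$ and equal to zero when they are constant, such that the following hold for $0\le k\le1$ and $n\ge1$.*

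*(a) If $\mathcal L$ is elliptic, then*

$$\|v_k-u^n\|\le Kn^{-\alpha/2}\exp\big(-k^{2/(2+\alpha)}n/K\big). \tag{8}$$

*(b) Let $c(\xi)\ge p|\xi|$ for some $p>0$. If $\mathcal L$ is elliptic, or if $\lambda>\lambda_0$, then*

$$\|v_k-u^n\|\le Kn^{-\alpha}\exp\big(-k^{1/(1+\alpha)}n/K\big). \tag{9}$$

*The constant $K$ is independent of $k$ and $n$. It is independent of $c$, except through $p$ in (b).*

*(c) For each $\alpha$ and each of (a) and (b), some one-dimensional problem with constant coefficients meets the hypotheses and satisfies the reverse inequality, with $K$ replaced by a small positive constant, for all $n\ge1$ and all small $k\ge0$.*

Three remarks precede the proof. First, the elliptic case allows every positive discount rate. Second, $u^n$ is the best payoff obtainable with $n$ impulses. So (9) with $k=0$ and $\alpha=2$ says that $n$ impulses approximate singular control to within $O(n^{-2})$, in any dimension. Third, the examples in (c) use $\mathcal L=\frac12d^2/dx^2$, except that the one for (9) with $\alpha<2$ is of first order. I do not claim that (9) is sharp among elliptic operators when $\alpha<2$.

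We need the control interpretation of the iterates. A *control* consists of finitely many stopping times $\tau_1\le\tau_2\le\cdots$ and $\mathcal F_{\tau_i}$-measurable impulses $\xi_i$ with finite expected discounted cost. It may be defined on any filtered space with a Brownian motion $W$. Its state and its payoff up to time $t$ are

$$X_t=x+\int_0^t\beta(X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s+\sum_{\tau_i\le t}\xi_i,$$

$$\Pi_k(t)=\int_0^te^{-\lambda s}f(X_s)\,ds-\sum_{\tau_i\le t}e^{-\lambda\tau_i}(k+c(\xi_i)).$$

It is classical [4, 11] that $u^n(x)$ is the supremum of $E\,\Pi_k(\infty)$ over controls with at most $n$ impulses. The proof is an induction using the supermartingale property of optimal stopping values, nearly optimal stopping times, and nearly maximizing impulses. The iterates are uniformly continuous, so these impulses can be chosen piecewise constant in $x$. Neither $k>0$ nor continuity of $c$ is needed.

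Consequently $v_k(x)=\sup E\,\Pi_k(\infty)$ over all controls. Properties (P1)–(P3) follow at once from this formula and the definition of $F_k$, with $q=0$. Moreover, $\Pi_k(t)+e^{-\lambda t}v_k(X_t)$ is a supermartingale between impulses and does not increase at them. Hence every control satisfies

$$E\,\Pi_k(\infty)\le E[\Pi_k(1)+e^{-\lambda}v_k(X_1)]\le v_k(x). \tag{10}$$

We first record regularity that is uniform in the costs. The elliptic case uses coupling by a change of measure, as in [2].

**Proposition 4.2.** *Let $f\in C^2$, with $M=\|f\|+\|\nabla f\|+\|D^2f\|<\infty$. Let $v=v_\delta$ for some $\delta\ge0$. If $\mathcal L$ is elliptic or $\lambda>\lambda_0$, then $v$ has Lipschitz constant at most $KM$ and*

$$v(x+z)+v(x-z)-2v(x)\ge-KM|z|^2. \tag{11}$$

*If $\mathcal L$ is elliptic, then also $\nabla v$ has Lipschitz constant at most $KM$, and $Av\ge f$ almost everywhere. The constant $K$ is independent of $f$, $c$ and $\delta$.*

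*Proof.* Since $|v|\le M/\lambda$, it suffices to prove (11) for small $z$. A bounded function satisfying (11) is semiconvex, and the Lipschitz bound follows.

*Large discount.* Apply the same control from $x$ and from $x\pm z$, with states $X$ and $X^\pm$. The impulses cancel in differences. Taylor's formula and Gronwall's inequality give a number $\lambda_0$ such that

$$E|X_t^\pm-X_t|^4+E|X_t^++X_t^--2X_t|^2\le K|z|^4e^{2\lambda_0t}.$$

For constant coefficients, $\lambda_0=0$. The three controls have equal costs, so expanding $f$ gives (11) when $\lambda>\lambda_0$.

*Elliptic case.* Fix a control from $x$, and put $\Pi=\Pi_\delta(\infty)$. Work backward through the impulses. On the event that the conditional expectation at $\tau_i$ of the discounted cost of impulses $i,i+1,\dots$ exceeds $2M/\lambda$, cancel those impulses. This does not decrease $E\Pi$. Afterward, all these conditional expectations are at most $2M/\lambda$. Expanding the square of the total cost then gives $E\Pi^2\le KM^2$.

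On $[0,1]$, let $U^\pm_0=\pm z$ and

$$dU^\pm=\frac{\beta(X+(1-t)U^\pm)-\beta(X)}{1-t}\,dt+\frac{\sigma(X+(1-t)U^\pm)-\sigma(X)}{1-t}\,dW.$$

The coefficients vanish at $U=0$ and have bounded first and second derivatives in $U$. Therefore, in every $L^s$ with $s<\infty$,

$$\sup_t|U^\pm|=O(|z|),\qquad\sup_t|U^++U^-|=O(|z|^2).$$

Let $T$ be the smaller of $1$ and the first time at which $|U^+|$ or $|U^-|$ reaches $1$. Then $P(T<1)=O(|z|^s)$ for every $s$. Up to time $T$, put

$$X^\pm=X+(1-t)U^\pm,\qquad h^\pm=[\sigma^T(\sigma\sigma^T)^{-1}](X^\pm)\,U^\pm.$$

After $T$, put $h^\pm=0$ and continue $X^\pm$ by the state equation with the same impulses. If $T=1$, then $X^\pm=X$ from time $1$ on.

The processes $h^\pm$ are bounded. By Girsanov's theorem, $X^\pm$ is the state of a control from $x\pm z$ under the measure with density

$$R^\pm=\exp\Big(\int h^\pm\cdot dW-\tfrac12\int|h^\pm|^2dt\Big).$$

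Call its payoff $\Pi^\pm$. We have $h^\pm=O(|z|)$ and $h^++h^-=O(|z|^2)$. It follows that, in $L^2$,

$$R^\pm-1=O(|z|),\qquad R^++R^--2=O(|z|^2),$$

$$\Pi^\pm-\Pi=O(M|z|),\qquad \Pi^++\Pi^--2\Pi=O(M|z|^2).$$

Now

$$R^+\Pi^++R^-\Pi^--2\Pi=(R^++R^--2)\Pi+(\Pi^++\Pi^--2\Pi)+\sum_\pm(R^\pm-1)(\Pi^\pm-\Pi).$$

Thus $v(x+z)+v(x-z)\ge2E\Pi-KM|z|^2$. Taking the supremum over controls proves (11).

*Second derivatives.* Fix $x$. By (11), there is a vector $\ell$ with $|\ell|\le KM$ such that

$$g(y)=v(y)-v(x)-\ell\cdot(y-x)+KM|y-x|^2$$

is convex and nonnegative. For the uncontrolled diffusion from $x$, the supermartingale property gives $Eg(X_t)\le KMt$ for $t\le1$.

Given $y$ near $x$, convexity gives $g\ge g(y)$ on a half-space whose boundary passes through $y$. In each direction, the martingale part of $X_t-x$ has variance at least $t/K$ and fourth moment at most $Kt^2$. Take $t$ to be a large fixed multiple of $|y-x|^2$. By the Paley–Zygmund inequality, $X_t$ lies in the half-space with probability at least $1/K$.

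Hence $0\le g(y)\le KM|y-x|^2$, and $\nabla v$ is Lipschitz as claimed. At each point where $v$ has a second-order expansion, letting $t\to0$ in the supermartingale inequality gives $Av\ge f$. Q.E.D.

The next result replaces many small impulses by a few larger ones, without bias and without raising the expected variable cost.

**Proposition 4.3.** *Let $z$ be uniformly distributed on $D=[-\epsilon,\epsilon]^d$, and let $\xi_1,\xi_2,\dots$ be given vectors. There are integers $N_i\ge0$, Borel functions of $z,\xi_1,\dots,\xi_i$, such that $Y_i=\sum_{j\le i}(N_j-1)\xi_j$ satisfies*

$$|Y_i|\le2\sqrt d\,\epsilon,\qquad E_zY_i=0,$$

*and*

$$E_z\,c(N_i\xi_i)\le c(\xi_i),\qquad P_z(N_i\ne0)\le\frac{\sqrt d\,|\xi_i|}{2\epsilon}.$$

*Proof.* For $y\in D$, put $N(y,\xi)=0$ if $y-\xi\in D$. Otherwise, let $N(y,\xi)$ be the number of points of the progression $y+\mathbb Z\xi$ in $D$. Define

$$T_\xi y=y+(N(y,\xi)-1)\xi.$$

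For $\xi\ne0$, the points of a progression that lie in $D$ are consecutive, because $D$ is convex. The map $T_\xi$ sends the first of them to the last, and each of the others to its predecessor. So $T_\xi$ is a bijection of $D$ that is piecewise a translation, and it preserves the uniform distribution.

Taking means in the definition of $T_\xi$ gives $E_zN(z,\xi)=1$ for $\xi\ne0$. Subadditivity then gives

$$E_zc(N\xi)\le(E_zN)\,c(\xi)=c(\xi).$$

Also, $P_z(N\ne0)=|D\setminus(D+\xi)|/|D|\le\sqrt d\,|\xi|/(2\epsilon)$. The last two bounds are trivial for $\xi=0$.

Put $Z_0=z$, $N_i=N(Z_{i-1},\xi_i)$ and $Z_i=T_{\xi_i}Z_{i-1}$. Each $Z_i$ is uniform on $D$, and $Y_i=Z_i-Z_0$. Q.E.D.

We can now bound the effect of a fixed cost.

**Proposition 4.4.** *Under the hypotheses of Theorem 4.1(a), $\omega(\delta)\le K\delta^{\alpha/(\alpha+2)}$ for all $\delta>0$. Under those of Theorem 4.1(b), $\omega(\delta)\le K\delta^{\alpha/(\alpha+1)}$ for all $\delta>0$.*

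*Proof.* Suppose first that $f$ and $M$ are as in Proposition 4.2. Let $v=v_\delta$ and $0<\epsilon\le1$. For a control from $x$, put

$$\Psi=E[\Pi_0(1)+e^{-\lambda}v(X_1)].$$

By (10), $E\,\Pi_0(\infty)\le\Psi+e^{-\lambda}\omega(\delta)$. In computing $v_0(x)$, we need only consider controls with $E\,\Pi_0(\infty)\ge-\|f\|/\lambda$. If $\Psi\le v(x)+\eta$ for all these controls and all $x$, then

$$\omega(\delta)\le\eta/(1-e^{-\lambda}). \tag{12}$$

*Case (b).* The controls under consideration satisfy

$$E\sum_ie^{-\lambda\tau_i}|\xi_i|\le2\|f\|/(\lambda p).$$

Apply Proposition 4.3 to each sample path, with $z$ independent of everything else. For fixed $z$, use the impulse $N_i\xi_i$ at $\tau_i$, and omit it if $N_i=0$. This is again a control, since $N_i$ is $\mathcal F_{\tau_i}$-measurable. On average over $z$, its variable costs are no larger than before, and its fixed costs are at most $K\delta\|f\|/\epsilon$.

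Let $X+\Delta^z$ be its state. Then

$$\Delta^z_t=Y^z_t+\int_0^t[\beta(X+\Delta^z)-\beta(X)]\,ds+\int_0^t[\sigma(X+\Delta^z)-\sigma(X)]\,dW,$$

where $|Y^z_t|\le K\epsilon$ and $E_zY_t^z=0$ on every sample path. Gronwall's inequality gives $E|\Delta_t^z|^4\le K\epsilon^4$ for $t\le1$.

Now average the equation over $z$. By Taylor's formula and the stochastic Fubini theorem, $\bar\Delta=E_z\Delta^z$ solves a linear equation with bounded coefficients and zero initial value. Its forcing terms are bounded by $KE_z|\Delta^z|^2$. Hence $E|\bar\Delta_t|^2\le K\epsilon^4$.

For $g=f$ and for $g=v$, semiconvexity gives

$$E_z\,g(X_t+\Delta_t^z)\ge g(X_t)-KM\big(|\bar\Delta_t|+E_z|\Delta_t^z|^2\big).$$

Apply the second inequality of (10), with fixed cost $\delta$, to the new control and average over $z$. We obtain

$$\Psi\le v(x)+K(M\epsilon^2+\delta\|f\|/\epsilon). \tag{13}$$

*Case (a).* Let $w=m_0(v)$ and $r=w-v$. Then $0\le r\le\delta$, and subadditivity gives

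$$w(y+\xi)-c(\xi)\le w(y)\quad\text{for all }y,\xi. \tag{14}$$

Fix a smooth even probability density $\rho$ supported in the unit ball. For a bounded function $g$ and an invertible matrix $\Gamma$, put

$$\hat g(y,\Gamma)=\int g(y+\epsilon\Gamma z)\rho(z)\,dz.$$

This is smooth in $(y,\Gamma)$. Along the controlled path, let

$$d\Gamma=\nabla\beta(X)\Gamma\,dt+\sum_l\nabla\sigma_l(X)\Gamma\,dW^l,\qquad\Gamma_0=I,$$

where the $\sigma_l$ are the columns of $\sigma$. The process $\Gamma$ is continuous and invertible, and its inverse also solves a linear equation with bounded coefficients. Thus $\Theta=1+|\Gamma|^4+|\Gamma^{-1}|^4$ satisfies $E\Theta_t\le K$ on $[0,1]$, uniformly over controls.

Let $\mathcal G$ be the generator of $(X,\Gamma)$ between impulses. Then

$$\mathcal G\hat g(y,\Gamma)=\int\Big[\tilde\beta\cdot\nabla g+\tfrac12\sum_l\tilde\sigma_l^TD^2g\,\tilde\sigma_l\Big]\rho(z)\,dz. \tag{15}$$

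Here the derivatives of $g$ are taken at $y+\epsilon\Gamma z$, in the sense of distributions if necessary, and

$$\tilde\beta=\beta(y)+\epsilon\nabla\beta(y)\Gamma z,\qquad\tilde\sigma_l=\sigma_l(y)+\epsilon\nabla\sigma_l(y)\Gamma z.$$

These differ from the true coefficients at $y+\epsilon\Gamma z$ by only $O(\epsilon^2|\Gamma|^2)$. This second-order agreement is the reason for moving the kernel.

Since $\rho$ is even, $|\hat f-f|$ and $|\hat v-v|$ are at most $KM\epsilon^2|\Gamma|^2$. Proposition 4.2 and (15) therefore give

$$(\lambda-\mathcal G)\hat v\ge f-KM\epsilon^2\Theta.$$

For $g=r$, integrate by parts in $z$ in (15). Each derivative contributes a factor of at most $K\epsilon^{-1}|\Gamma^{-1}|$, and so $|\mathcal G\hat r|\le K\delta\epsilon^{-2}\Theta$. Altogether,

$$(\lambda-\mathcal G)\hat w\ge f-K(M\epsilon^2+\delta\epsilon^{-2})\Theta.$$

By (14), an impulse $\xi$ raises $\hat w(X,\Gamma)$ by at most $c(\xi)$. As $\hat w$ is bounded, Itô's formula and localization yield

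$$E[\Pi_0(1)+e^{-\lambda}\hat w(X_1,\Gamma_1)]\le\hat w(x,I)+K(M\epsilon^2+\delta\epsilon^{-2}).$$

Finally, $|\hat w-v|\le\delta+KM\epsilon^2|\Gamma|^2$. Hence

$$\Psi\le v(x)+K(M\epsilon^2+\delta\epsilon^{-2}). \tag{16}$$

*General $f$.* Convolve $f\in C^\alpha$ with $\epsilon^{-d}\rho(\cdot/\epsilon)$. This changes $f$, and therefore each $v_\delta$, by at most $K\epsilon^\alpha$. It does not increase $\|f\|$, and it gives $M\le K\epsilon^{\alpha-2}$. By (12), (13) and (16),

$$\omega(\delta)\le K(\epsilon^\alpha+\delta\epsilon^{-j}),$$

with $j=2$ in case (a) and $j=1$ in case (b). For $\delta\le1$, take $\epsilon=\delta^{1/(\alpha+j)}$. For $\delta>1$, use $\omega\le2\|f\|/\lambda$. Q.E.D.

*Proof of Theorem 4.1.* Parts (a) and (b) follow from Propositions 4.4 and 2.1, with $\nu=\alpha/2$ and $\nu=\alpha$ respectively. The second term of (4) is absorbed because $q=0$ and $k\le1$.

For (c), Proposition 2.2 reduces the task to a lower bound on $v_0-v_\delta$ that holds at every point. We take $d=1$ and $\lambda=1/10$. In each example we construct a bounded function $w$ with $Aw\ge f$ almost everywhere and $w\ge m_\delta(w)$. It is regular enough for Itô's formula, or for the chain rule in the first-order example, so that $v_\delta\le w$.

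*Example for (8).* Let $\mathcal L=\frac12d^2/dx^2$, $c=0$ and $f=-|\sin x|^\alpha$. Frequent resetting to the origin shows that $v_0=0$.

Choose a smooth $\zeta$ supported in $[-1,1]$, with $0\le\zeta\le1$ and $\zeta''\le-1$ on $[-\frac12,\frac12]$. For $0<r\le\frac12$, put

$$w(x)=\theta r^\alpha\Big[r^2\sum_{j\in\mathbb Z}\zeta\Big(\frac{x-j\pi}r\Big)-\frac12\Big].$$

Within distance $r/2$ of $\pi\mathbb Z$, we have $Aw\ge0\ge f$. Elsewhere $Aw\ge-K\theta r^\alpha\ge f$, provided that $\theta>0$ is a small fixed number.

The oscillation of $w$ is at most $\delta=\theta r^{2+\alpha}$, so $w\ge m_\delta(w)$. Since $w\le-\theta r^\alpha/4$, we obtain $v_0-v_\delta\ge K^{-1}\delta^{\alpha/(\alpha+2)}$.

*Examples for (9).* Let $c(\xi)=|\xi|$ for $\xi\le0$ and $c(\xi)=\infty$ for $\xi>0$. Take continuous nonnegative functions $s$ and $g$ of period $2$, with

$$s=0\text{ on }[0,1],\qquad g=0\text{ on }[-1,0],\qquad\int_{-1}^0s=2.$$

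Let $\phi$ be a periodic function with $\phi'=s-1$, and put $f=A\phi-g$.

Consider pushing the state back to $0$ whenever it lies in $[\epsilon,1]$, both taken modulo $2$. Each push raises $\phi$ by exactly its cost. With $k=0$, the expected payoff is therefore $\phi(x)-E\int e^{-\lambda t}g(X_t)\,dt$. Letting the number of pushes tend to infinity, and then $\epsilon\to0$, gives $v_0\ge\phi$.

For small $\eta>0$, we shall find a function $\chi$ of period $2$ such that

$$0\le\chi\le4\eta,\qquad\mathcal L\chi\le g-\eta,\qquad\int_0^2(s+\chi')^-\le\delta. \tag{17}$$

Then $w=\phi+\chi-10\eta$ satisfies $Aw\ge f$. The integral of $w'+1=s+\chi'$ over a period is positive, so its integral over any interval is at least $-\delta$. This says exactly that $w\ge m_\delta(w)$. Hence (17) implies $v_0-v_\delta\ge6\eta$.

For general $\alpha$, let $\mathcal L=d/dx$ and $g=((\sin\pi x)^+)^\alpha$. Let $s$ be the required multiple of $((\sin\pi x)^-)^\alpha$. Then $f\in C^\alpha$.

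Put $\chi'=-\eta$ on $\{g<\eta\}$. On $[\frac14,\frac34]$, let $\chi'$ be the constant, at most $4\eta$, that makes its mean zero. Elsewhere put $\chi'=0$, and normalize $\min\chi=0$. The function $(s+\chi')^-$ is at most $\eta$ and vanishes outside $\{g<\eta,\ s<\eta\}$, which has measure $O(\eta^{1/\alpha})$ per period. Thus (17) holds with $\delta=K\eta^{1+1/\alpha}$, as required.

For $\alpha=2$, we may instead take $\mathcal L=\frac12d^2/dx^2$. Let $s=x^2$ on $[-\frac12,0]$ and $g=x$ on $[0,\frac12]$. Continue both smoothly so that they vanish near $\pm1$. Then $\frac12s'+g$ is smooth, and so $f\in C^2$.

Put $r=4\sqrt\eta$. Let $\chi'$ be continuous, periodic and piecewise linear, with the values $-b\eta,\ 4\eta,\ \eta$ at the nodes $r,\ 2r,\ \frac32$. Choose $b$ so that $\chi'$ has mean zero; then $b\to16$ as $\eta\to0$. Normalize $\min\chi=0$. For small $\eta$, the three conditions of (17) are checked as follows.

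- The integral of $(\chi')^+$ over a period is less than $4\eta$.
- On $[r,2r]$, we have $\frac12\chi''=(b+4)\eta/(2r)\le r-\eta\le g-\eta$. Elsewhere $\frac12\chi''\le-\eta$.
- The function $(s+\chi')^-$ is at most $b\eta$ and, modulo $2$, vanishes outside $[-\sqrt{b\eta},\,2r]$.

So (17) holds with $\delta=K\eta^{3/2}$, and $v_0-v_\delta\ge K^{-1}\delta^{2/3}$. Q.E.D.

## REFERENCES

1. Altarovici, A., J. Muhle-Karbe and H.M. Soner, "Asymptotics for fixed transaction costs," *Finance and Stochastics* 19 (2015) 363–414.
2. Arnaudon, M., A. Thalmaier and F.-Y. Wang, "Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below," *Bulletin des Sciences Mathématiques* 130 (2006) 223–233.
3. Barles, G. and E.R. Jakobsen, "Error bounds for monotone approximation schemes for Hamilton–Jacobi–Bellman equations," *SIAM Journal on Numerical Analysis* 43 (2005) 540–558.
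4. Bensoussan, A. and J.-L. Lions, *Impulse control and quasi-variational inequalities* (Gauthier-Villars 1984).
5. Boulbrachene, M., M. Haiour and S. Saadi, "$L^\infty$-error estimate for a system of elliptic quasivariational inequalities," *International Journal of Mathematics and Mathematical Sciences* 2003:24 (2003) 1547–1561.
6. Cottle, R.W., J.S. Pang and R.E. Stone, *The linear complementarity problem* (Academic Press 1992).
7. Dixit, A., "Analytical approximations in models of hysteresis," *Review of Economic Studies* 58 (1991) 141–151.
8. Hanouzet, B. and J.-L. Joly, "Convergence uniforme des itérés définissant la solution d'une inéquation quasi variationnelle abstraite," *Comptes Rendus de l'Académie des Sciences de Paris, Série A* 286 (1978) 735–738.
9. Kalai, A. and S. Vempala, "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences* 71 (2005) 291–307.
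10. Krylov, N.V., "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients," *Probability Theory and Related Fields* 117 (2000) 1–16.
11. Menaldi, J.-L., "On the optimal impulse control problem for degenerate diffusions," *SIAM Journal on Control and Optimization* 18 (1980) 722–739.
12. Øksendal, B., "Stochastic control problems where small intervention costs have big effects," *Applied Mathematics and Optimization* 40 (1999) 355–375.
13. Ollivier, Y., "Ricci curvature of Markov chains on metric spaces," *Journal of Functional Analysis* 256 (2009) 810–864.
14. Pang, J.S., "The implicit complementarity problem: Part II," Management Sciences Research Report 459, Carnegie-Mellon University (April 1980).
15. Reisinger, C. and Y. Zhang, "Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems," *SIAM Journal on Control and Optimization* 58 (2020) 243–276.
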